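\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BB}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Recovering Low Rank Probability Matrices by Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Kakade, Kong and Valiant proved that an $M\times M$ probability matrix of constant rank, with
a suitable positive semidefinite factorization, can be learned in $\ell_1$ distance and in
polynomial time from $O(M)$ samples. We give a short proof of their theorem. Our algorithm repeats
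one step: it divides the rows and columns of the count matrix by the square roots of some weights,
and adds the squared coordinates of the leading singular vectors to those weights. The analysis
rests on a telescoping sum and one union bound. Apart from basic linear algebra, only Hoeffding's
inequality is used without proof.

The argument applies to every probability matrix of rank at most $R$. With $O(MR^2/\eps^2)$ samples
it gives an estimate of rank at most $R$ and $\ell_1$ error at most $\eps$. If the estimate may have
rank $2R$, then $O(MR/\eps^2)$ samples suffice, which is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Suppose that pairs of words from a vocabulary of size $M$ are drawn independently from an unknown
distribution, written as an $M\times M$ matrix $\BB$. If $\BB$ has constant rank, as it does for a
topic model with a few topics, then it has only $O(M)$ parameters. Can an efficient algorithm learn
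it from $O(M)$ pairs, when a typical word is seen only a constant number of times?

Huang, Kakade, Kong and Valiant~\cite{HKKV} answered this question positively for a class of positive
semidefinite (p.s.d.) matrices, and Jain and Orlitsky~\cite{JO} treated all low rank matrices. Both
proofs show that the sampling noise has small spectral norm after some rescaling and some deletion
of rows or columns. This is hard to show when the counts are sparse and the word frequencies are
uneven, and it accounts for much of the length of both arguments.

We give a proof that never bounds the spectral norm of the noise. We measure the noise in a weaker
norm, in which it is small for every distribution, and show by a deterministic argument that this is
enough for efficient recovery.

\subsection{Problem Formulation}

The setting is as follows.
\begin{itemize}
\item The unknown matrix $\BB\in\R^{M\times M}$ is a \emph{probability matrix}: its entries are
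  nonnegative and sum to $1$. Its rank is at most a known integer $R$, where $1\le R\le M$.
\item We draw $N$ independent pairs, each equal to $(i,j)$ with probability $\BB_{ij}$.
\item The algorithm receives the empirical matrix $B$, where $B_{ij}$ is the fraction of the draws
  that equal $(i,j)$.
\end{itemize}
As in~\cite{HKKV,JO}, a singular value decomposition (SVD) counts as a polynomial time operation.

\paragraph{Notation}
We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and
$\|A\|_{\ell_1}=\sum_{i,j}|A_{ij}|$. The singular values of $A$ are
$\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $[A]_k$ is its SVD truncated to $k$ terms, with ties broken
arbitrarily. The matrix $\diag(A)$ is $A$ with its off-diagonal entries set to zero. For
$Z\in\R^{M\times M}$ we use the \emph{Grothendieck norm}
\[
  \|Z\|_G=\sup_{X,Y}\ \tr(X^\top ZY)=\sup_{X,Y}\ \sum_{i,j}Z_{ij}\langle X_i,Y_j\rangle .
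\]
The supremum is over all $d$ and all $X,Y\in\R^{M\times d}$ whose rows $X_i,Y_j$ have Euclidean
length at most $1$. It is finite, since it is at most $\|Z\|_{\ell_1}$.

\subsection{Main Results}

\begin{theorem}[Recovery of a rank $R$ probability matrix]\label{thm:main}
There is an absolute constant $c$ for which the following holds. Given $B$ and $R$, Algorithm~1 runs
in time $\mathrm{poly}(M)$ and returns matrices $\wh\BB_R$ and $\wh\BB_{2R}$ of rank at most $R$ and
$2R$, respectively. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \|\wh\BB_R-\BB\|_{\ell_1}\le c\sqrt{\frac{R^2\,(M+\ln(1/\delta))}{N}}
  \qquad\text{and}\qquad
  \|\wh\BB_{2R}-\BB\|_{\ell_1}\le c\sqrt{\frac{R\,(M+\ln(1/\delta))}{N}} .
\]
\end{theorem}

The first bound contains the main theorem of~\cite{HKKV}, including its dependence on every
parameter and the rank of its output.

\begin{corollary}[Theorem 1.1 of~\cite{HKKV}]\label{cor:hkkv}
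Let $\BB=\mathbb P\mathbb W\mathbb P^\top$ be a probability matrix, where $\mathbb P$ is a
nonnegative $M\times R$ matrix with column sums $1$, and $\mathbb W$ is a p.s.d.\ $R\times R$ matrix
whose entries sum to $1$ and whose row sums are at least $w_{\min}>0$. For $\eps\in(0,1]$ and
$\delta\in(0,1/2]$, a polynomial time algorithm uses
$O\big(\frac{MR^2}{w_{\min}^2\eps^5}\log\frac1\delta\big)$ samples and returns a matrix $\wh\BB$ of
rank at most $R$ such that $\|\wh\BB-\BB\|_{\ell_1}\le\eps$ with probability at least $1-\delta$.
\end{corollary}

Indeed, $\BB$ has rank at most $R$ and $M+\ln(1/\delta)\le3M\ln(1/\delta)$. Hence
$3c^2MR^2\eps^{-2}\ln(1/\delta)$ samples suffice, and this is within the stated bound because
$w_{\min},\eps\le1$. Neither the p.s.d.\ assumption nor the lower bound on the row sums is used.

The second bound of Theorem~\ref{thm:main} removes the factor $\log^2(R/\eps)$ from the sample
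complexity in~\cite{JO}, whose estimate also has rank $2R$. For small constant $\delta$ it is optimal
up to a constant factor: for every estimator there is a probability matrix of rank at most $R$ on
which its error is $\Omega(\min\{1,\sqrt{MR/N}\})$ with constant
probability~\cite[Theorem~2]{CKT}. We do not obtain this optimal rate for the rank $R$ output. We
have also not optimized the constant $c$ or the running time, which is that of about $M^2$ SVDs.

\subsection{Related Work}

\noindent\textbf{Low Rank Probability Matrices.}
The proof in~\cite{HKKV} uses three Poissonized batches of samples. It sorts the words into bins by
frequency, controls the words that land in the wrong bin, and regularizes each diagonal block. A
coupling then reduces each block to a variant of the sparse concentration theorem of Le, Levina and
Vershynin~\cite{LLV}, and the subspaces found in the blocks are combined.

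The closest later work is that of Jain and Orlitsky~\cite{JO}, who use
$O(MR\eps^{-2}\log^2(R/\eps))$ samples. They bound the $\ell_\infty\to\ell_2$ norms of all submatrices
of the scaled noise and apply Grothendieck--Pietsch factorization recursively. This gives spectral
concentration outside an unknown set of rows, and a row deletion procedure then limits the influence
of that set. From these two papers we keep the final step, which is to truncate a rescaled matrix and
pass to $\ell_1$ by Cauchy--Schwarz. Lemmas~\ref{lem:noise} and~\ref{lem:reweight} replace all the
other steps just listed.

Chhor, Klopp and Tsybakov~\cite{CKT} give a blockwise estimator that adapts to the rank. Its
guarantee loses logarithmic factors in $M$, so it does not cover $N=O(M)$. Tang et al.~\cite{TCKTZ}
study rescaled spectral estimators for probability tensors.

\medskip
\noindent\textbf{Grothendieck's Inequality.}
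Gu\'edon and Vershynin~\cite{GV} analyzed semidefinite programs for sparse community detection by
combining a union bound over sign vectors with Grothendieck's inequality. Lemma~\ref{lem:noise} is
their argument in our sampling model. The appendix reproduces the classical truncation proof of the
inequality (see~\cite{DJT,AN}). The case $F=0$, $k=1$ of Lemma~\ref{lem:reweight} is, up to the
constant, the Grothendieck factorization, and Corollary~\ref{cor:lowrank} is a standard consequence
of it. Tropp~\cite{Tropp} showed how to compute this factorization by eigenvalue minimization and
mirror descent.

\medskip
\noindent\textbf{Iterative Reweighting.}
Our update resembles the X-Laplacian of Zhang~\cite{Zhang}, who repeatedly subtracts squared
coordinates of a localized eigenvector from the diagonal, and supports the method with perturbation
calculations and experiments. Cohen et al.~\cite{CLMMPS} reweight rows to reduce their leverage
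scores. Our analysis follows the multiplicative weights pattern~\cite{AHK}, with a logarithmic
telescoping sum familiar from online learning~\cite{HAK}. What we add is Lemma~\ref{lem:reweight},
which shows that reweighting finds a good scaling even when the matrix of small Grothendieck norm is
seen only after an unknown low rank matrix has been added to it.

\section{Recovery Algorithm}

Truncating the SVD of $B$ itself can fail when $N=O(M)$, because a few words with large counts may
take over the leading singular vectors. The usual remedy is to choose a positive diagonal matrix $D$,
truncate $D^{-1/2}BD^{-1/2}$, and undo the scaling. Three observations tell us what to ask of $D$.
\begin{enumerate}
\item The noise $B-\BB$ has Grothendieck norm $O(\sqrt{M/N})$, whatever the word frequencies are.
\item The part of $B$ discarded by the truncation has Grothendieck norm at most $\tr(D)$ times the
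  largest discarded singular value.
\item The estimation error is the difference of these two matrices. It has low rank, and for low
  rank matrices the Grothendieck norm controls the $\ell_1$ norm.
\end{enumerate}
It is therefore enough to make the product in the second observation small, and the algorithm can
evaluate this product for any candidate $D$.

To generate candidates, we give more weight to the words on which the leading singular vectors are
concentrated, so that these words are scaled down in the next round. We track $2R$ singular vectors.
Since $\BB$ accounts for at most $R$ directions, at least $R$ directions in each round see only noise.

We assume from now on that $M\ge2R$. Otherwise, add words of probability zero until $M=2R$, and
delete their rows and columns from the output. This at most doubles $M$, and the deletion increases
neither the rank nor the error.

\begin{center}
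\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1.}

\smallskip
\textbf{Input:} The empirical matrix $B$ and the rank bound $R$. Put $k=2R$.

\textbf{Output:} Estimates $\wh\BB_R$ and $\wh\BB_{2R}$.

\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item (\textbf{Reweighting}) Let $D_1=I$ and $T=M^2-1$. For $t=1,\dots,T$, compute an SVD of
  \[ A_t=D_t^{-1/2}BD_t^{-1/2}. \]
  Let the columns of $U_t,V_t\in\R^{M\times k}$ be its first $k$ left and right singular vectors,
  and set
  \[ D_{t+1}=D_t+\tfrac12\diag\big(U_tU_t^\top+V_tV_t^\top\big). \]
\item (\textbf{Truncation}) Let $(D,A)$ be a pair $(D_t,A_t)$ that minimizes
  $\tr(D_t)\sum_{j=R+1}^{2R}\sigma_j(A_t)$. Return
  \[ \wh\BB_R=D^{1/2}[A]_RD^{1/2}\qquad\text{and}\qquad\wh\BB_{2R}=D^{1/2}[A]_{2R}D^{1/2}. \]
\end{enumerate}
\end{minipage}}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}

The claims about running time and rank are immediate from the algorithm. For the error bounds, we
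first bound the noise, which is the only step that involves the samples. We then analyze the two
steps of the algorithm.

\subsection{Concentration in the Grothendieck norm}

\begin{lemma}[The noise is small]\label{lem:noise}
With probability at least $1-\delta$, we have $\|B-\BB\|_G\le10\sqrt{(M+\ln(1/\delta))/N}$.
\end{lemma}

\begin{proof}
Put $\eta=\frac53\sqrt{(M+\ln(1/\delta))/N}$. For fixed $x,y\in\{-1,1\}^M$, the number $x^\top By$ is
the average of $x_iy_j$ over the $N$ sampled pairs $(i,j)$, and its mean is $x^\top\BB y$. By
Hoeffding's inequality (Lemma~\ref{lem:hoeffding}) and a union bound,
\[
  \Pr\Big(\max_{x,y\in\{-1,1\}^M}x^\top(B-\BB)y>\eta\Big)\le4^Me^{-N\eta^2/2}\le\delta,
\]
where we used $25/18>\ln4$. Outside this event, Grothendieck's inequality
(Lemma~\ref{lem:grothendieck}) gives $\|B-\BB\|_G\le6\eta$.
\end{proof}

\subsection{Reweighting}

If no round gave a good scaling, then every round would supply directions in which the noise is
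large. The update prevents these directions from concentrating on the same words too often, so
together they would show that the noise has large Grothendieck norm. We state the lemma for arbitrary
matrices because we will use it twice.

\begin{lemma}[Some round gives a good scaling]\label{lem:reweight}
Let $M\ge2$ and $0\le r<k\le M$. Run Step~1 with this $k$ on any matrix $B\in\R^{M\times M}$. Then for
every $F\in\R^{M\times M}$ of rank at most $r$,
\[
  \min_{1\le t\le T}\ \tr(D_t)\sum_{j=r+1}^{k}\sigma_j(A_t)\ \le\ 6k\,\|B-F\|_G .
\]
\end{lemma}

\begin{proof}
Call the minimum $\mu$. The matrix $FD_t^{-1/2}V_t$ has $k$ columns and rank at most $r$, so we can
choose $Q_t\in\R^{k\times(k-r)}$ with orthonormal columns in its kernel. Put
\[
  X^{(t)}=D_t^{-1/2}U_tQ_t,\qquad Y^{(t)}=D_t^{-1/2}V_tQ_t .
\]
Then $FY^{(t)}=0$, and so
\[
  \tr\big(X^{(t)\top}(B-F)Y^{(t)}\big)=\tr\big(Q_t^\top U_t^\top A_tV_tQ_t\big)
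  =\sum_{j=1}^k\sigma_j(A_t)\,(Q_tQ_t^\top)_{jj}
  \ge\sum_{j=r+1}^k\sigma_j(A_t)\ge\frac{\mu}{\tr(D_t)} .
\]
The first inequality holds because the numbers $(Q_tQ_t^\top)_{jj}$ lie in $[0,1]$ and sum to $k-r$.

Place the blocks side by side to form $X=[X^{(1)},\dots,X^{(T)}]$ and $Y=[Y^{(1)},\dots,Y^{(T)}]$.
Each update adds $k$ to the trace, so $\tr(D_t)=M+k(t-1)\le k(M+t-1)$. Summing over the rounds gives
\begin{equation}\label{eq:lower}
  \tr\big(X^\top(B-F)Y\big)\ \ge\ \frac\mu k\sum_{t=1}^T\frac1{M+t-1}
  \ \ge\ \frac\mu k\ln\frac{M+T}{M}\ \ge\ \frac\mu k\ln M .
\end{equation}

Next we bound the rows of $X$ and $Y$. Fix $i$ and write $d_t=(D_t)_{ii}$. Since $U_tU_t^\top$ and
$V_tV_t^\top$ are orthogonal projections, $0\le d_{t+1}-d_t\le1\le d_t$. Multiplication by $Q_t$ does
not lengthen a row, so row $i$ of $X^{(t)}$ has squared length at most
$(U_tU_t^\top)_{ii}/d_t\le2(d_{t+1}-d_t)/d_t$. Using $z\le\log_2(1+z)$ for $z\in[0,1]$, together with
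$d_1=1$ and $d_{T+1}\le T+1=M^2$, we get
\[
  \|X_i\|^2\ \le\ 2\sum_{t=1}^T\frac{d_{t+1}-d_t}{d_t}\ \le\ 2\sum_{t=1}^T\log_2\frac{d_{t+1}}{d_t}
  \ \le\ 4\log_2M\ \le\ 6\ln M .
\]
The same bound holds for $\|Y_i\|^2$. By the definition of the Grothendieck norm, the left side
of~\eqref{eq:lower} is therefore at most $6\ln M\cdot\|B-F\|_G$. Cancelling $\ln M$ proves the lemma.
\end{proof}

\subsection{Undoing the scaling}

For every positive diagonal matrix $D$ and every $A\in\R^{M\times M}$,
\begin{equation}\label{eq:scale}
  \|D^{1/2}AD^{1/2}\|_G\le\tr(D)\,\|A\|
  \qquad\text{and}\qquad
  \|D^{1/2}AD^{1/2}\|_{\ell_1}\le\tr(D)\,\|A\|_F .
\end{equation}
Both follow from Cauchy--Schwarz. For the first,
$\tr(X^\top D^{1/2}AD^{1/2}Y)\le\|D^{1/2}X\|_F\,\|A\|\,\|D^{1/2}Y\|_F$, and each Frobenius norm is at
most $\sqrt{\tr(D)}$ when the rows of $X$ and $Y$ have length at most $1$. For the second, the
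coefficients $\sqrt{D_{ii}D_{jj}}$ of $|A_{ij}|$ have squares that sum to $\tr(D)^2$.

\begin{corollary}[Low rank matrices]\label{cor:lowrank}
Every $Z\in\R^{M\times M}$ satisfies $\|Z\|_{\ell_1}\le6\sqrt{\rank Z}\;\|Z\|_G$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:reweight} to $Z$ with $k=1$, $r=0$ and $F=0$. It gives a factorization
$Z=D^{1/2}AD^{1/2}$ with $\tr(D)\|A\|\le6\|Z\|_G$. Since $\|A\|_F\le\sqrt{\rank Z}\,\|A\|$, the claim
follows from~\eqref{eq:scale}.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

Let $\gamma=\|B-\BB\|_G$, and let $(D,A)$ be the pair chosen in Step~2. Lemma~\ref{lem:reweight} with
$F=\BB$, $r=R$ and $k=2R$ gives
\begin{equation}\label{eq:good}
  \tr(D)\sum_{j=R+1}^{2R}\sigma_j(A)\le12R\gamma .
\end{equation}
Each of these $R$ singular values is at least $\|A-[A]_{2R}\|$. Hence, by~\eqref{eq:scale},
\[
  \|B-\wh\BB_{2R}\|_G\le\tr(D)\,\|A-[A]_{2R}\|\le12\gamma .
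\]
So $\wh\BB_{2R}-\BB$ has Grothendieck norm at most $13\gamma$ and rank at most $3R$, and
Corollary~\ref{cor:lowrank} yields
\[
  \|\wh\BB_{2R}-\BB\|_{\ell_1}\le78\sqrt{3R}\,\gamma\le136\sqrt R\,\gamma .
\]
For the rank $R$ estimate, \eqref{eq:scale} and~\eqref{eq:good} give
\[
  \|\wh\BB_{2R}-\wh\BB_R\|_{\ell_1}\le\tr(D)\Big(\sum_{j=R+1}^{2R}\sigma_j(A)^2\Big)^{1/2}\le12R\gamma ,
\]
and therefore $\|\wh\BB_R-\BB\|_{\ell_1}\le148R\gamma$. Substituting the bound on $\gamma$ from
Lemma~\ref{lem:noise} proves the theorem. \qed

\appendix
\section{Auxiliary Lemmas}

Both lemmas are classical. We include a proof of the second so that the argument is self-contained.

\begin{lemma}[Hoeffding's inequality~\cite{Hoeffding}]\label{lem:hoeffding}
If $S$ is the average of $N$ independent random variables with values in $[-1,1]$, then
$\Pr(S-\E S\ge\eta)\le e^{-N\eta^2/2}$ for every $\eta>0$.
\end{lemma}

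\begin{lemma}[Grothendieck's inequality; see~\cite{DJT,AN}]\label{lem:grothendieck}
Let $Z\in\R^{M\times M}$ and $\kappa=\max_{x,y\in\{-1,1\}^M}x^\top Zy$. Then $\|Z\|_G\le6\kappa$.
\end{lemma}

\begin{proof}
Take vectors $X_i,Y_j\in\R^d$ of length at most $1$. Let $s$ be uniform on $\{-1,1\}^d$, and put
$f_i=\langle X_i,s\rangle$ and $g_j=\langle Y_j,s\rangle$. Then $\E f_ig_j=\langle X_i,Y_j\rangle$.
Expanding the powers shows that each of these functions $f$ has $\E f^2\le1$ and $\E f^4\le3$. Let
$\bar f$ be $f$ clipped to $[-\sqrt3,\sqrt3]$. The inequality $(|f|-2\sqrt3)^2\ge0$ gives
$|f-\bar f|\le f^2/(4\sqrt3)$, so $\E(f-\bar f)^2\le1/16$. Now write
\[
  \sum_{i,j}Z_{ij}\langle X_i,Y_j\rangle
  =\E\sum_{i,j}Z_{ij}\bar f_i\bar g_j
  +\sum_{i,j}Z_{ij}\,\E\big[(f_i-\bar f_i)g_j\big]
  +\sum_{i,j}Z_{ij}\,\E\big[\bar f_i(g_j-\bar g_j)\big].
\]
The first term is at most $3\kappa$, because a bilinear form on a cube attains its maximum at a
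vertex. Functions of $s$ form a finite dimensional Euclidean space under the inner product $\E fg$.
In this space, each of the other two terms pairs vectors of length at most $1/4$ with vectors of
length at most $1$, and so is at most $\|Z\|_G/4$. Taking the supremum gives
$\|Z\|_G\le3\kappa+\|Z\|_G/2$. Since $\|Z\|_G$ is finite, the claim follows.
\end{proof}

\end{document}
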